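# Quick Consistency in Families of Densities Given by Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider families of probability measures whose Lebesgue densities are proportional to a function $f(\theta,x)$ definable in $\mathbb R_{\rm an,exp}$. This allows any finite formula made of algebraic operations, exponentials, logarithms and case distinctions. We assume that every member has a finite Rényi divergence, of some order above one, from one fixed density. We prove that there are estimators with $P^n\{n^{1/2}d(\hat P_n,P)>h\}\le e^{-ch^2}$ for every member $P$, every $n$ and every $h\ge h_0(P)$. Here $d$ is the Hellinger distance and $c$ is an absolute constant. Continuity, identifiability, compactness and boundedness of the likelihood are not needed. We show that the assumption is equivalent to the family being a countable union of families of finite metric dimension. Tempered posterior distributions for a suitable prior reach the same rate. The main tool is a theorem stating that parameter integrals of nonnegative definable functions are definable up to a bounded factor.

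*Key words and phrases.* Quick consistency, Hellinger distance, metric dimension, non-regular families, o-minimal structures.

## 1. Introduction

Let $x_1,\dots,x_n$ be independent observations from a member $P$ of a family $\mathscr P$, and let $d$ be the Hellinger distance. Pfaff (1982) proved that quasi maximum likelihood estimators satisfy

$$P^n\{n^{1/2}d(\hat P_n,P)>h\}\le e^{-ch^2},\qquad n\in\mathbb N,\quad h\ge h_0, \tag{1.1}$$

with constants depending on $P$. He assumed conditions of Wald's type, finite metric dimension near $P$, and a moment bound for increments of the log-densities. The last assumption excludes moving supports, such as those of Akahira and Takeuchi (1981); see his Remark 5.5. Yet he observed that boundedness of $n^{1/2}d(\hat P_n,P)$ appears to be shared by regular and non-regular families, although the rates for their parameters differ.

The observation goes back to Le Cam (1973). He showed that it holds, for suitable estimators, under a dimension restriction, and that it does not hold for every family. This leaves the question whether the families that one can actually write down have the property automatically, at every parameter value.

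Answers are known for particular classes:

- Ibragimov and Has'minskii (1981) treat regular families, and families with jumps or singularities of prescribed types.
- Watanabe (2009) treats non-identifiable families with compact parameter set whose log-likelihood ratio is analytic in the parameter, under moment conditions.
- Heinrich and Kahn (2018) treat strongly identifiable finite mixtures, and stress the difference between pointwise and uniform rates.

For densities given by an arbitrary formula, the best general result known to us comes from the Vapnik–Chervonenkis property of definable classes (Laskowski, 1992; Onshuus and Quiroz, 2015). It gives the uniform rate $(n^{-1}\log n)^{1/2}$ for the estimators of Baraud, Birgé and Sart (2017). The logarithm cannot be removed from a uniform bound (Remark 4.3).

We remove it at every fixed $P$, which is the form in which (1.1) is stated. The densities are assumed to be definable in $\mathbb R_{\rm an,exp}$, up to normalization, and to satisfy one integrability condition. That condition holds, for instance, if each density lies in some $L^{1+\varepsilon}$ and has a moment of some positive order. Under these assumptions we prove:

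1. The family is a countable union of finite-dimensional families. The integrability condition is also necessary for this (Theorem 3.2).
2. One sequence of estimators satisfies (1.1) at every $P$, with an absolute constant $c$ (Theorem 3.3).
3. The formula need not be known. A single sequence of estimators serves for all exp-log formulas whose densities have the two integrability properties just mentioned (Corollary 3.4).
4. A definable parameter is estimated at the rate of the two-point lower bound, whenever that rate tends to zero at most polynomially fast (Theorem 5.1).
5. A tempered posterior for a suitable prior satisfies (1.1) at every $P$, with $c$ depending on $P$ (Theorem 6.1).

Our estimators do not maximize the likelihood, which may be unbounded under these assumptions. We make no claim about the cost of computing them.

The idea is as follows. The prior mass of a Hellinger ball usually decays like a power of the radius. A definable function with such decay changes by only a bounded factor when its argument is doubled, and this doubling property yields (1.1). The obstacle is that the distance and the prior mass are integrals, and integrals of definable functions need not be definable (van den Dries, Macintyre and Marker, 1997).

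For subanalytic integrands an exact theory exists (Comte, Lion and Rolin, 2000; Cluckers and Miller, 2011), and Walsberg (2015) uses it to view $L^p$ distances as definable metrics. It does not cover exponentials or variable exponents. We prove that in $\mathbb R_{\rm an,exp}$ integrals of nonnegative functions are definable up to a bounded factor, uniformly in the parameters (Theorem 2.3). We have not found this in the literature. Its one-variable forerunner is Rosenlicht's (1983) asymptotic integration in Hardy fields of finite rank. The steps from finite dimension or prior doubling to rates of estimation are known in substance, and are credited where they occur.

Section 2 fixes the notation and states the integration theorem. Sections 3 to 6 contain the statistical results and examples. The proofs are in Section 7.

## 2. Preliminaries

For probability measures $P,Q$ with densities $h_P,h_Q$ we write
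$$a(P,Q)=\int (h_Ph_Q)^{1/2},\qquad d(P,Q)^2=1-a(P,Q).$$
The relation $F\asymp G$ means that $F/C\le G\le CF$ for a constant $C$. The letters $c,C$ denote positive constants which may change from line to line.

A *restricted analytic function* is a function which is analytic near a cube $[-1,1]^p$, restricted to the cube and set equal to zero outside it. A set or function is *subanalytic* if it can be described by a first-order formula using real constants, $+$, $\cdot$, $<$ and restricted analytic functions. It is *definable* if $\exp$ may be used as well. Thus real powers, logarithms, derivatives, limits and suprema over definable families preserve definability. Definable functions are Borel measurable. We allow the value $+\infty$.

We use three known facts.

**(F1)** The definable sets form an o-minimal structure (van den Dries, Macintyre and Marker, 1994). In particular, the fibres of a definable subset of $\mathbb R^p\times\mathbb R$ are unions of a bounded number of points and intervals. A definable function of one variable is piecewise $C^1$ and has one-sided limits in $[-\infty,\infty]$. We also use $C^1$ cell decomposition and dimension theory, for definable and for subanalytic sets, and the fact that definable families of sets are Vapnik–Chervonenkis classes. See van den Dries (1998).

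**(F2)** The domain of a definable real function has a finite definable partition on whose parts the function is given by *terms*. A term is a composition of constants, $+$, $\cdot$, restricted analytic functions, $\exp$ and $\log$, where $\log=0$ on $(-\infty,0]$. See van den Dries, Macintyre and Marker (1994).

**(F3)** Let $A_0,\dots,A_l$ be positive subanalytic functions of $(v,y)$, where $y\in\mathbb R$. Their domain has a finite subanalytic partition such that on each part
$$A_j(v,y)\asymp a_j(v)\,|y-b(v)|^{\nu_j},\qquad j=0,\dots,l.$$
Here $a_j>0$ and $b$ are subanalytic, $y\ne b(v)$, and the $\nu_j$ are rational. See Lion and Rolin (1997), or Cluckers and Miller (2011, Theorem 2.4).

**2.1. Definition.** A family $\mathscr P=\{P(\theta):\theta\in\Theta\}$ of probability measures on $\mathbb R^m$ is *tame* if $\Theta\subseteq\mathbb R^k$ is definable and $P(\theta)$ has the Lebesgue density
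$$h_\theta(x)=f_\theta(x)\Big/\int f_\theta(y)\,dy,$$
where $(\theta,x)\mapsto f_\theta(x)\in[0,\infty)$ is definable and $0<\int f_\theta<\infty$.

The normalizing constant need not be definable, and the parametrization need not be injective. We abbreviate $d(P(\theta),P(\tau))$ to $d(\theta,\tau)$.

**2.2. Definition.** A family is *finite-dimensional* if there are $C,A$ such that, for all $0<r\le R$, each Hellinger ball of radius $R$ contains at most $C(R/r)^A$ members with mutual distances at least $r$.

This is the packing form of Pfaff's Definition 2.4.

**2.3. Theorem.** *Let $f:\mathbb R^p\times\mathbb R^m\to[0,\infty]$ be definable. Then there are a definable function $F:\mathbb R^p\to[0,\infty]$ and a constant $C$ such that*
$$F(s)\le\int f(s,x)\,dx\le C\,F(s)\qquad\text{for all }s\in\mathbb R^p .$$

*Proof.* See Section 7.3.

A finite measure $\Pi$ on $\Theta$ is called *tame* if it is a finite sum of point masses and of images of measures $\pi(u)\,du$ under definable maps from definable subsets of Euclidean spaces into $\Theta$, with $\pi\ge0$ definable. A *tame prior* is a tame measure of mass one. We put
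$$V_\theta(r)=\Pi\{\tau:d(\theta,\tau)\le r\}.$$

**2.4. Lemma.** *Let $\mathscr P$ and $\Pi$ be tame. For every $\theta$ the limit*
$$D(\theta)=\lim_{r\to0}\frac{\log V_\theta(r)}{\log r}\in[0,\infty]$$
*exists, and $D$ is a definable function. If $D(\theta)<\infty$, then*
$$V_\theta(R)\le C_\theta\,(R/r)^{D(\theta)+1}\,V_\theta(r)\qquad\text{for all }0<r\le R. \tag{2.5}$$

*Proof.* See Section 7.5.

## 3. Convergence in the Hellinger distance

Apart from tameness we need one condition.

**3.1. Condition.** There is a probability density $\varphi>0$ on $\mathbb R^m$ such that for every $P\in\mathscr P$
$$\int (h_P/\varphi)^{\varepsilon}\,dP<\infty\qquad\text{for some }\varepsilon=\varepsilon(P)>0 .$$

The function $\varphi$ need not be definable. No uniformity in $P$ is required.

**3.2. Theorem.** *For a tame family $\mathscr P$ the following are equivalent.*

(i) *Condition 3.1 holds.*

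(ii) *There is a tame prior with $D(\theta)<\infty$ for every $\theta\in\Theta$.*

(iii) *$\mathscr P$ is a countable union of finite-dimensional families.*

*Proof.* See Section 7.6.

**3.3. Theorem.** *There is an absolute constant $c>0$ with the following property. Let $\mathscr P$ be a countable union of tame families on $\mathbb R^m$, each satisfying Condition 3.1. Then there are measurable estimators $\hat P_n$ with values in $\mathscr P$, and numbers $h_0(P)<\infty$, such that*
$$P^n\{n^{1/2}d(\hat P_n,P)>h\}\le e^{-ch^2}$$
*for every $P\in\mathscr P$, every $n\in\mathbb N$ and every $h\ge h_0(P)$.*

*Proof.* See Section 7.7.

In particular, at each $P$ all moments of $n^{1/2}d(\hat P_n,P)$ are bounded in $n$.

Since countable unions are allowed, the formula itself may be unknown. Call a function an *exp-log function* if it is definable without restricted analytic functions. Arbitrary real constants may occur in its description.

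**3.4. Corollary.** *For each $m$ there is one sequence of estimators which satisfies the conclusion of Theorem 3.3 at every probability measure $P$ on $\mathbb R^m$ with the following properties. Its density $h_P$ is an exp-log function, and for some $\varepsilon>0$*
$$\int h_P^{1+\varepsilon}\,dx<\infty,\qquad \int |x|^{\varepsilon}h_P(x)\,dx<\infty. \tag{3.5}$$

*Proof.* See Section 7.8.

## 4. Verification and limits of the conditions

**4.1. Remark.** Condition 3.1 holds if every member satisfies (3.5), with $\varepsilon$ depending on the member. Indeed, take $\varphi$ proportional to $(1+|x|)^{-m-1}$. For small $\delta$ the Cauchy–Schwarz inequality gives
$$\int (h_P/\varphi)^\delta dP\le C\Big(\int h_P^{1+2\delta}dx\Big)^{1/2}\Big(\int(1+|x|)^{2(m+1)\delta}dP\Big)^{1/2}<\infty .$$

**4.2. Examples.** Theorem 3.3 therefore applies to the following families on their full parameter sets.

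1. Gamma, Weibull and beta distributions with unknown shapes, scale and endpoints. The densities may have poles at the moving endpoints.
2. The translates of a density proportional to $(x-a)^{u-1}(b-x)^{v-1}g(x)$ on $(a,b)$, where $u,v>0$ and $g$ is bounded and definable. For such $g$ this is the family of Pfaff's Remark 5.5.
3. The affine images of any bounded definable density with a moment of positive order. Of the six conditions in Pfaff's Example 6.6, only the first two remain.
4. Finite mixtures of multivariate normal distributions, with an unknown number of components and arbitrary nonsingular covariance matrices.
5. Regression with normal errors, where the regression function is a free-knot spline, a threshold model, or a finite network with rectified linear or logistic units. The covariates may have any bounded definable density with a moment of positive order.

**4.3. Remark.** The number $h_0(P)$ cannot in general be bounded over the family. Consider the tame family of densities
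$$1+\tfrac12\big(1_{(t,t+w)}-1_{(t+w,t+2w)}\big)\quad\text{on }[0,1].$$
It contains $\lfloor 1/(2w)\rfloor$ members whose mutual squared distances and Kullback–Leibler divergences are of order $w$. Fano's inequality, with $w$ a small multiple of $n^{-1}\log n$, shows that the minimax risk for $d^2$ is at least $cn^{-1}\log n$. Gao, Han and Zhang (2020) give exact rates of this kind for piecewise constant signals.

**4.4. Example.** (Smoothness cannot replace tameness.) There is a family on $[0,1]$, with $\Theta=[0,1]$ and $\frac12\le h_\theta\le\frac32$, such that $h_\theta(x)$ is $C^\infty$ in $(\theta,x)$ and no estimator makes $n^{1/2}d(\hat P_n,P)$ bounded in probability at every $P$.

*Proof.* See Section 7.11.

**4.5. Remark.** Condition 3.1 can fail in a tame family. For the translates of the density $1/(x\log^2x)$ on $(0,1/e)$ we have $2d(\theta,\theta+t)^2\ge1/\log(1/t)$ for small $t>0$. Hence no set of parameters of positive outer measure is finite-dimensional, and Theorem 3.2 (iii) fails. We do not know whether (1.1) can be attained in every tame family that violates Condition 3.1.

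## 5. Estimators for parameters

Let $\mathscr P$ be tame and let $\kappa:\Theta\to\mathbb R^p$ be definable. Fix $\theta$ and put
$$\omega(r)=\sup\{|\kappa(\tau)-\kappa(\theta)|:d(\theta,\tau)\le r\}.$$
We assume that $\omega(r)>0$ for $r>0$ and that $\omega(r)\to0$ as $r\to0$. The estimators constructed for Theorem 3.3 take countably many values. So we can choose measurable $\hat\theta_n$ with $P(\hat\theta_n)=\hat P_n$.

**5.1. Theorem.** *Under these assumptions and Condition 3.1, the limit*
$$\lambda=\lim_{r\to0}\frac{\log\omega(r)}{2\log r}\in[0,\infty]$$
*exists. Suppose that $\lambda<\infty$, and put $\delta_n=\omega(n^{-1/2})=n^{-\lambda+o(1)}$.*

(i) *For every $\lambda'>\lambda$ there are $c,h_0,n_0$ such that for $n\ge n_0$ and $h\ge h_0$*
$$P(\theta)^n\{|\kappa(\hat\theta_n)-\kappa(\theta)|>h\delta_n\}\le e^{-cn}+\exp(-ch^{1/\lambda'}).$$

(ii) *For all large $n$ and every estimator $\tilde\kappa_n$,*
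$$\sup_{\tau:\ d(\theta,\tau)\le n^{-1/2}}P(\tau)^n\{|\tilde\kappa_n-\kappa(\tau)|\ge\delta_n/4\}\ge1/64 .$$

*Proof.* See Section 7.9.

Thus the same $\hat\theta_n$ attains the locally best order for all such $\kappa$ and $\theta$. Part (i) corresponds to Pfaff's inequality (5.3), where a power relation between the two distances is a hypothesis.

## 6. Estimators based on a tempered likelihood

The estimators of Theorem 3.3 are built from tests. In a single tame family a likelihood method suffices. Fix a tame prior $\Pi$ and $0<\beta<1$, and let
$$\Pi_n(d\tau)\ \propto\ \prod_{i=1}^n h_\tau(x_i)^\beta\ \Pi(d\tau).$$
If the right side cannot be normalized, put $\Pi_n=\Pi$. Fix a sequence which is dense in $(\mathscr P,d)$. Let $\tilde P_n$ be its first member that minimizes $Q\mapsto\int d(Q,P(\tau))\,\Pi_n(d\tau)$ over $\mathscr P$ to within $n^{-1/2}$.

**6.1. Theorem.** *Let $\mathscr P$ and $\Pi$ be tame, and let $D(\theta)<\infty$. Then the following hold under $P(\theta)$, with constants depending on $\theta$, $\Pi$ and $\beta$.*

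(i) *$E\,\Pi_n\{\tau:n^{1/2}d(\theta,\tau)>h\}\le Ce^{-ch^2}$ for all $n$ and all $h>0$.*

(ii) *The estimators $\tilde P_n$ satisfy (1.1).*

(iii) *The integrated likelihood ratio satisfies*
$$\log\int\prod_{i=1}^n\Big(\frac{h_\tau(x_i)}{h_\theta(x_i)}\Big)^\beta\Pi(d\tau)=\log V_\theta(n^{-1/2})+O_P(1),$$
*and $\log V_\theta(n^{-1/2})=-(D(\theta)/2+o(1))\log n$.*

*Under Condition 3.1, one tame prior gives these conclusions at every $\theta$.*

*Proof.* See Section 7.10.

An ordinary prior is often enough. Suppose that $\Pi$ is tame and has a Lebesgue density bounded away from zero near an interior point $\theta$. If $d(\theta,\tau)\le C|\tau-\theta|^\gamma$ there for some $\gamma>0$, then $D(\theta)\le k/\gamma$. No lower bound for $d$ is needed. In (iii), $D(\theta)/2$ plays the part of Watanabe's (2009) learning coefficient, here without analyticity or continuity.

**6.2. Example.** (Part (i) fails for $\beta=1$.) Let $P(t,w)$ be uniform on $[0,1]\setminus(t,t+w)$, where $0\le w\le\frac12$ and $0\le t\le1-w$. Take the uniform prior, and let the true value be $w=0$. Then $D=2$, but the ordinary posterior mass of $\{n^{1/2}d\le h\}$ tends to zero in probability for every $h$.

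*Proof.* See Section 7.11.

## 7. Proofs

The proof of Theorem 2.3 uses two lemmas. The first is an elementary form of the valuation inequality of Wilkie (1996).

**7.1. Lemma.** *Let $A_1,\dots,A_{q+1}$ be positive subanalytic functions on a subanalytic set $W\subseteq\mathbb R^q$. Then $W$ has a finite subanalytic partition such that on each part $\sum_j n_j\log A_j$ is bounded, for some nonzero rational vector $(n_j)$ depending on the part.*

*Proof.* For $q=0$ the set $W$ has at most one point. For $q\ge1$ apply (F3) to the last variable and consider one part. There are $q$ linearly independent rational vectors orthogonal to the vector of exponents $(\nu_j)$. The corresponding $q$ products of powers of the $A_j$ agree, up to bounded factors, with positive subanalytic functions of the first $q-1$ variables. Apply the induction hypothesis to these functions. The resulting vector $(n_j)$ is nonzero by linear independence. ∎

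In the next lemma and in Section 7.3, a prime denotes differentiation in $z\in\mathbb R$. A derivative is set equal to zero where it does not exist, and we put $x/0=0$. An identity holds *essentially* if for each $s$ it fails for only finitely many $z$. For definable functions the number of exceptions is then bounded in $s$, by (F1).

**7.2. Lemma.** *Let $f:\mathbb R^p\times\mathbb R\to\mathbb R$ be definable. There is a definable map $w:\mathbb R^p\times\mathbb R\to\mathbb R^q$ with the following property. Let $\mathscr D$ be the class of definable functions which are essentially equal to $A\circ w$ for some subanalytic $A$. Then $\mathscr D$ contains $f$ and is closed under rational operations, absolute values and differentiation in $z$.*

*Proof.* Represent $f$ as in (F2). As coordinates of $w$ take $s$, $z$, the indicators of the parts of the partition, and all subterms of the form $\exp(\cdot)$ or $\log(\cdot)$, inner subterms first. Each coordinate of the last kind is $\exp A_i$ or $\log A_i$, where $A_i$ is a subanalytic function of the earlier coordinates. Moreover, $f$ is a subanalytic function of $w$. Only closure under differentiation needs an argument.

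Let $A$ be subanalytic. Choose a subanalytic cell decomposition such that on each cell $A=A^*\circ\pi$, where $\pi$ is a coordinate projection onto an open cell and $A^*$ is $C^1$. Define $\nabla A$ on that cell as the gradient of $A^*\circ\pi$. This is a subanalytic function. For fixed $s$, all but finitely many $z$ have a neighbourhood on which $w$ is $C^1$ and stays in one cell. Therefore
$$(A\circ w)'=\nabla A(w)\cdot w'\qquad\text{essentially}. \tag{7.2.1}$$

It remains to show that each $w_i'$ lies in $\mathscr D$. For $s$, $z$ and the indicators, the derivative is essentially constant. For the other coordinates, $w_i'$ is essentially $w_i\,(A_i\circ w)'$ or $1_{\{A_i\circ w>0\}}(A_i\circ w)'/(A_i\circ w)$. Apply (7.2.1) to $A_i$ as a function of the earlier coordinates, and use induction on $i$. ∎

**7.3. Proof of Theorem 2.3.** By Tonelli's theorem and induction it suffices to treat $m=1$. We call the variable $z$. The set of $s$ for which $f(s,\cdot)=\infty$ on an interval is definable, and there we put $F=\infty$. For other $s$ the infinite values occur at finitely many points and can be replaced by zero. So let $f$ be finite.

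*Construction of $F$.* Take $w$ and $q$ from Lemma 7.2. Define
$$G_1=f,\qquad G_{j+1}=f\,G_j/|G_j'|,\qquad j=1,\dots,q.$$
These functions belong to $\mathscr D$, say $G_j=A_j\circ w$ essentially. Put $u_0=z$, and $u_j=\log G_j$ where $G_j>0$. Wherever $G_1,\dots,G_j$ are positive we have
$$f=G_j\,|u_{j-1}'|. \tag{7.3.1}$$

Let $F(s)$ be the supremum of the numbers
$$|u_{j-1}(s,b)-u_{j-1}(s,a)|\ \inf_{a\le z\le b}G_j(s,z). \tag{7.3.2}$$
Here $1\le j\le q+1$, and $[a,b]$ runs through the intervals on which $G_1,\dots,G_j$ are positive and $u_{j-1}$ is $C^1$. The supremum of the empty set is zero. The function $F$ is definable, and (7.3.1) gives $F(s)\le\int f(s,z)\,dz$.

If $F(s)=0$, the case $j=1$ shows that $f(s,\cdot)$ vanishes outside a finite set. For the upper bound we may therefore fix $s$ with $0<F=F(s)<\infty$.

*Partition of the line.* Apply Lemma 7.1 to $A_1,\dots,A_{q+1}$ on the set where all of them are positive. This gives finitely many vectors $(n_j)$. Choose $\eta\in(0,1)$ such that, for each of these vectors and its first nonzero entry $n_i$,
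$$\eta\sum_{j>i}|n_j|\le|n_i|/2 . \tag{7.3.3}$$
The number $\eta$ does not depend on $s$.

By (F1), the line splits into a bounded number of points and open intervals $I$ with the following properties.

- Each $G_j$ is $C^1$ on $I$ and equals $A_j\circ w$ there.
- Each $G_j$ and each $G_j'$ has constant sign on $I$, possibly zero.
- Each of the inequalities $G_j\le F$ and $|u_j'|\ge\eta|u_{j-1}'|$, where defined, holds everywhere or nowhere on $I$.
- If all $G_j$ are positive on $I$, then $w(s,I)$ lies in one part of the partition of Lemma 7.1.

It suffices to prove $\int_I f\le CF$ for each such $I$ on which $f>0$.

We use one observation repeatedly. Suppose that $G_1,\dots,G_j$ are positive on $I$ and that $u_j$ has oscillation at most $B$ there, where $j\ge1$. Then $\sup_I G_j\le e^B\inf_I G_j$, and $u_{j-1}$ is monotone. So (7.3.1) and (7.3.2) give
$$\int_I f\le e^BF. \tag{7.3.4}$$

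*Case 1: some $G_j'$ vanishes on $I$.* Take the first such $j$. Then $G_1,\dots,G_j$ are positive, and (7.3.4) applies with $B=0$.

In the remaining cases all $G_j$ are positive and strictly monotone on $I$.

*Case 2: $G_j>F$ on $I$ for some $j\ge2$.* By (7.3.2) the oscillation of $u_{j-1}$ is at most one. Apply (7.3.4) with $j-1$ in place of $j$.

*Case 3: $G_j\le F$ and $|u_j'|\ge\eta|u_{j-1}'|$ on $I$ for some $j\ge2$.* Then
$$\int_If=\int_IG_j|u_{j-1}'|\le\eta^{-1}\int_IG_j|u_j'|=\eta^{-1}\int_I|G_j'|\le F/\eta .$$

*Case 4: $|u_j'|<\eta|u_{j-1}'|$ on $I$ for $j=2,\dots,q+1$.* By Lemma 7.1, one of the sums $U=\sum_j n_ju_j$ is bounded on $I$ by a constant independent of $s$. Let $n_i$ be its first nonzero coefficient. By (7.3.3), $U'$ has the sign of $n_iu_i'$, and $|U'|\ge|n_iu_i'|/2$. Hence $u_i$ has bounded oscillation on $I$, and (7.3.4) applies.

These cases cover all possibilities, and no constant depends on $s$. ∎

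**7.4. Lemma.** *Let $W\ge0$ be nondecreasing and finite on an interval $(0,r_1)$. Suppose that there is a definable function $\tilde W\ge0$ with*
$$C^{-1}\tilde W(r/C)\le W(r)\le C\,\tilde W(Cr)\qquad\text{for small }r.$$
*Then $\log W(r)/\log r$ and $\log\tilde W(r)/\log r$ have the same limit $\iota\in[0,\infty]$ as $r\to0$. If $\iota<\iota'<\infty$, there are $C'$ and $r_0>0$ such that*
$$W(R)\le C'(R/r)^{\iota'}W(r)\qquad\text{for }0<r\le R\le r_0 .$$

*Proof.* If $\tilde W$ vanishes near zero, so does $W$, and $\iota=\infty$. Otherwise $\tilde W$ is positive, finite and $C^1$ near zero. The definable function $r\tilde W'(r)/\tilde W(r)$ then has a limit $\iota$. By l'Hôpital's rule this is the limit of $\log\tilde W(r)/\log r$. It is therefore also the limit of $\log W(r)/\log r$, which is nonnegative because $W$ is bounded near zero.

If $\iota<\iota'$, then $r^{-\iota'}\tilde W(r)$ is decreasing near zero. Compare its values at $r/C$ and $CR$. ∎

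**7.5. Proof of Lemma 2.4.** Let $a$ be the affinity of $P(\theta)$ and $P(\tau)$. Orthogonal projection in $L^2$ gives
$$1-a^2=\inf_{t\ge0}\ \int\big(f_\theta^{1/2}-tf_\tau^{1/2}\big)^2dx\Big/\int f_\theta\,dx .$$
Moreover $d^2\le1-a^2\le2d^2$. Applying Theorem 2.3 to both integrals, we obtain a definable function $\tilde d$ with
$$\tilde d(\theta,\tau)\asymp d(\theta,\tau)\qquad\text{on }\Theta\times\Theta. \tag{7.5.1}$$

Since $\Pi$ is tame, a second application of Theorem 2.3 gives a definable function $\tilde V(\theta,r)\asymp\Pi\{\tau:\tilde d(\theta,\tau)\le r\}$. Lemma 7.4 applies to $V_\theta$ and $\tilde V(\theta,\cdot)$. So $D(\theta)$ exists, and it is definable because it can be computed from $\tilde V$.

If $D(\theta)<\infty$, Lemma 7.4 gives (2.5) for $R\le r_0$. The inequality extends to all $R$ because $V_\theta(r_0)>0$ and $\Pi$ is finite. ∎

**7.6. Proof of Theorem 3.2.**

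*(i) implies (ii).* Under Condition 3.1, $\Theta$ is the union of the Borel sets
$$T_l=\Big\{\theta:\int(h_\theta/\varphi)^{1/l}dP(\theta)\le l\Big\},\qquad l\in\mathbb N .$$
Put $g_\theta=(h_\theta/\varphi)^{1/2}$. Then $2^{1/2}d(\theta,\tau)=\|g_\theta-g_\tau\|$, the norm being that of $L^2(\varphi\,dx)$. For $\theta\in T_l$ and $M\ge1$, Markov's inequality gives
$$\|g_\theta-\min(g_\theta,M)\|^2\le P(\theta)\{g_\theta>M\}\le lM^{-2/l}.$$

The subgraphs of the functions $tf_\theta^{1/2}$, with $t>0$ and $\theta\in\Theta$, form a Vapnik–Chervonenkis class by (F1). Dividing by the fixed function $\varphi^{1/2}$ and truncating at $M$ do not increase its dimension. A Vapnik–Chervonenkis subgraph class bounded by $M$ can be covered by $C(M/r)^v$ balls of radius $r\le M$ in $L^2$ of any probability measure, with $C$ and $v$ depending only on its dimension (van der Vaart and Wellner, 1996, Theorem 2.6.7). Take $M=(l/r^2)^{l/2}$. It follows that for suitable $C_l,A_l$ and all $i\in\mathbb N$, the set $T_l$ is covered by $C_l2^{iA_l}$ sets of $d$-diameter at most $2^{-i}$.

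Let $\Pi$ be any tame measure, and let
$$E_i=\{\theta\in T_l:V_\theta(2^{-i})\le2^{-i(A_l+1)}\}.$$
A covering set which meets $E_i$ lies in a ball of radius $2^{-i}$ about a point of $E_i$. Hence $\Pi(E_i)\le C_l2^{-i}$. By the Borel–Cantelli lemma, $D\le A_l+1$ almost everywhere on $T_l$. Thus
$$\Pi\{\theta:D(\theta)=\infty\}=0 . \tag{7.6.1}$$

We now remove the exceptional set. Put $\Theta_0=\Theta$. Given a nonempty definable set $\Theta_j\subseteq\Theta$, decompose it into finitely many cells. Each cell is a point or the image of an open cube under a definable bijection. Let $\Pi^{(j)}$ be the sum of the unit masses at these points and of the images of Lebesgue measure on these cubes. Let $\Theta_{j+1}$ be the set of $\theta\in\Theta_j$ at which the index $D$ of $\Pi^{(j)}$ is infinite.

By Lemma 2.4 the set $\Theta_{j+1}$ is definable, and by (7.6.1) it is a $\Pi^{(j)}$-null set. So it contains none of the point cells, and its preimage in each cube has empty interior. Therefore $\dim\Theta_{j+1}<\dim\Theta_j$, and the process stops after at most $k+1$ steps. The normalized sum of the measures $\Pi^{(j)}$ satisfies (ii).

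*(ii) implies (iii).* By (2.5), $\Theta$ is the union of the sets
$$U_l=\{\theta:V_\theta(R)\le l(R/r)^lV_\theta(r)\text{ for all }0<r\le R\}.$$
On $U_l$ all $V_\theta(r)$ are positive, since $V_\theta(1)=1$. Let $\theta_1,\dots,\theta_N\in U_l$ lie in a ball of radius $R$ and have mutual distances at least $r$, where $r\le R$. Number them so that $V_{\theta_1}(r/3)$ is smallest. The balls of radius $r/3$ about these points are disjoint and lie within distance $3R$ of $\theta_1$. Hence
$$N\,V_{\theta_1}(r/3)\le V_{\theta_1}(3R)\le l(9R/r)^lV_{\theta_1}(r/3).$$
So $\{P(\theta):\theta\in U_l\}$ is finite-dimensional.

*(iii) implies (i).* Let $\mathscr P$ be the union of nonempty finite-dimensional families $\mathscr P_l$, $l\ge1$. Since $d\le1$, each $\mathscr P_l$ has a $2^{-i}$-net $S_{l,i}$ with at most $C_l2^{iA_l}$ points. With any probability density $\varphi_0>0$, put
$$\varphi=\tfrac12\varphi_0+\tfrac12\sum_{l,i\ge1}2^{-l-i}\,|S_{l,i}|^{-1}\sum_{Q\in S_{l,i}}h_Q .$$
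For $P\in\mathscr P_l$ choose $Q\in S_{l,i}$ with $d(P,Q)\le2^{-i}$. Then $h_Q\le C_l'2^{i(A_l+1)}\varphi$. On the set $\{h_P>4h_Q\}$ we have $h_P\le4(h_P^{1/2}-h_Q^{1/2})^2$. Consequently
$$P\{h_P/\varphi>4C_l'2^{i(A_l+1)}\}\le8\cdot4^{-i}\qquad\text{for all }i.$$
This gives Condition 3.1 with $\varepsilon(P)=1/(A_l+1)$. ∎

**7.7. Proof of Theorem 3.3.** Given Theorem 3.2, the argument is the construction of estimators from tests due to Le Cam (1973) and Birgé (1983, 2006). We use their result in the following form (see Birgé, 2006). There is an absolute constant $c_0>0$ such that for any $n$ and any $Q\ne Q'$ there is a test between $Q$ and $Q'$ with
$$P^n\{\text{the test chooses }Q'\}\le\exp\{-c_0n\,d(Q,Q')^2\}\quad\text{whenever }d(P,Q)\le d(Q,Q')/4,$$
and with the same bound when $Q$ and $Q'$ are interchanged.

By Theorem 3.2, $\mathscr P$ is an increasing union of finite-dimensional families $\mathscr P_l$. By starting with a single point and repeating terms, we may assume that the bound of Definition 2.2 for $\mathscr P_l$ is $(2R/r)^l$.

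Fix $n$, put $r_l=2^ln^{-1/2}$, and let $S_l$ be a maximal $r_l$-separated subset of $\mathscr P_l$. It is finite. Perform the test for every pair in $S_l$. For $Q\in S_l$ let $\rho(Q)$ be the largest distance from $Q$ to a point which is chosen against $Q$, or zero if there is none. Let $\hat Q_l$ minimize $\rho$.

Let $P\in\mathscr P_l$, and take $Q^*\in S_l$ with $d(P,Q^*)\le r_l$. If $\hat Q_l\neq Q^*$, one of the two is chosen against the other. Hence
$$d(\hat Q_l,Q^*)\le\max\{\rho(\hat Q_l),\rho(Q^*)\}=\rho(Q^*).$$
Group the points of $S_l$ according to the shells $2^ir_l\le d(Q^*,\cdot)<2^{i+1}r_l$. This gives
$$P^n\{d(\hat Q_l,P)>5r_l\}\le\sum_{i\ge2}2^{(i+2)l}\exp(-c_04^{i+l})\le\exp(-c_04^l) \tag{7.7.1}$$
for $l\ge l_0$, where $l_0$ is a sufficiently large absolute constant.

We select the index by Lepski's method. Let $\hat l$ be the least $l\ge l_0$ such that $d(\hat Q_l,\hat Q_{l'})\le10r_{l'}$ for all $l'>l$. Since $d\le1$, only finitely many indices are involved. Put $\hat P_n=\hat Q_{\hat l}$.

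Suppose that $P\in\mathscr P_l$ and $l\ge l_0$. By (7.7.1), outside an event of probability at most $2\exp(-c_04^l)$ we have $d(\hat Q_{l'},P)\le5r_{l'}$ for all $l'\ge l$. In that case $\hat l\le l$, and so $d(\hat P_n,P)\le15r_l$.

Given $h$, choose $l$ with $15\cdot2^l\le h<30\cdot2^l$. If $h$ exceeds a number $h_0(P)$ which does not depend on $n$, then $l\ge l_0$ and $P\in\mathscr P_l$. The probability in the theorem is then at most $2\exp(-c_0h^2/900)$. After enlarging $h_0(P)$, the assertion holds with $c=c_0/1800$. ∎

**7.8. Proof of Corollary 3.4.** Replace the real constants in the description of an exp-log function by variables $\theta$. Only countably many formulas arise in this way. For one of them and for $l\in\mathbb N$, let $\Theta$ be the set of $\theta$ for which the formula describes a function $f_\theta\ge0$ on $\mathbb R^m$ with
$$0<\int\big(1+f_\theta^{1/l}+|x|^{1/l}\big)f_\theta\,dx<\infty .$$
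By Theorem 2.3 this set is definable. The corresponding family is therefore tame, and it satisfies Condition 3.1 by Remark 4.1. These countably many families contain every measure named in the corollary. Apply Theorem 3.3. ∎

**7.9. Proof of Theorem 5.1.** Replacing $d$ by the function $\tilde d$ of (7.5.1) in the definition of $\omega$ gives a definable function. So Lemma 7.4 applies to $\omega$. It shows that $\lambda$ exists and that
$$\omega(tr)\le Ct^{2\lambda'}\omega(r)\qquad\text{for }t\ge1,\ tr\le r_0 .$$
Put $t=\min\{(h/C)^{1/(2\lambda')},\,r_0n^{1/2}\}$. For large $h$ and $n$ we have $t\ge\max\{1,h_0(P(\theta))\}$. If $d(\hat\theta_n,\theta)\le tn^{-1/2}$, then $|\kappa(\hat\theta_n)-\kappa(\theta)|\le h\delta_n$. By Theorem 3.3 the probability in (i) is at most $e^{-ct^2}$, which proves (i).

For (ii) choose $\tau$ with $d(\theta,\tau)\le n^{-1/2}$ and $|\kappa(\tau)-\kappa(\theta)|>\delta_n/2$. For $n\ge2$, the two error probabilities of any test between $P(\theta)^n$ and $P(\tau)^n$ have a sum of at least
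$$\tfrac12a(P(\theta),P(\tau))^{2n}\ge\tfrac12(1-1/n)^{2n}\ge1/32 .$$
Apply this to the test which chooses $\theta$ when $|\tilde\kappa_n-\kappa(\theta)|<\delta_n/4$. ∎

**7.10. Proof of Theorem 6.1.** Conditions on ratios of prior masses appear in Le Cam (1973), Ghosal, Ghosh and van der Vaart (2000) and Baraud (2024). Tempering was used by Walker and Hjort (2001) and Zhang (2006). We combine these devices with (2.5).

Write $D=D(\theta)$ and $v_n=V_\theta(n^{-1/2})$. Put
$$R_\tau=\prod_{i=1}^n\frac{h_\tau(x_i)}{h_\theta(x_i)},\qquad Z_n=\int R_\tau^\beta\,\Pi(d\tau),\qquad b=2\min(\beta,1-\beta).$$
Hölder's inequality gives $\int h_\tau^\beta h_\theta^{1-\beta}\le a(P(\theta),P(\tau))^b$. Hence $ER_\tau^\beta\le\exp\{-bn\,d(\theta,\tau)^2\}$. For $h\ge1$, (2.5) yields
$$E\int_{\{n^{1/2}d(\theta,\tau)>h\}}R_\tau^\beta\,\Pi(d\tau)\le\sum_{i\ge0}e^{-b4^ih^2}V_\theta(2^{i+1}hn^{-1/2})\le Ce^{-bh^2/2}v_n . \tag{7.10.1}$$
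In particular $EZ_n\le Cv_n$.

Next let $0<\eta\le1$ and $d(\theta,\tau)\le\eta n^{-1/2}$. Then
$$P(\theta)^n\{R_\tau<1/4\}\le4E(1-R_\tau^{1/2})^2\le8n\,d(\theta,\tau)^2\le8\eta^2 .$$
By Fubini's theorem and Markov's inequality, with probability at least $1-16\eta^2$ the points with $R_\tau\ge1/4$ carry at least half the prior mass of this ball. On that event (2.5) gives
$$Z_n\ge V_\theta(\eta n^{-1/2})/8\ge c\,\eta^{D+1}v_n . \tag{7.10.2}$$
Together with $EZ_n\le Cv_n$ and the definition of $D$, this proves (iii).

By (7.10.1) and (7.10.2),
$$E\,\Pi_n\{n^{1/2}d(\theta,\tau)>h\}\le16\eta^2+C\eta^{-D-1}e^{-bh^2/2}.$$
The choice $\eta=\exp\{-bh^2/(2D+6)\}$ proves (i) for $h\ge1$, with $c=b/(D+3)$. For $h<1$ it suffices to enlarge $C$.

For (ii) put $M_n=\int d(\theta,\tau)\,\Pi_n(d\tau)$. By (i) and Jensen's inequality, $E\exp(cnM_n^2/2)$ is bounded in $n$. The triangle inequality and the definition of $\tilde P_n$ give $d(\tilde P_n,P(\theta))\le2M_n+n^{-1/2}$. Markov's inequality now gives (1.1).

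The last assertion follows from Theorem 3.2. ∎

**7.11. Proofs for Examples 4.4 and 6.2.**

*Example 4.4.* Construct a Cantor set $K\subseteq[0,1]$ in which each closed interval of generation $l-1$ contains $l$ disjoint closed intervals of generation $l$, all of equal length. For each interval $I$ of the construction choose a $C^\infty$ function $\psi_I$ which equals one on $I$ and zero on the other intervals of its generation. Choose also distinct positive integers $k_I$. Put
$$h_\theta(x)=1+\sum_{l\ge1}r_l\sum_{I\text{ of generation }l}\psi_I(\theta)\cos(2\pi k_Ix).$$
Let the numbers $r_l>0$ decrease so fast that $r_{l+1}\le r_l/2$, the series converges in $C^\infty$, and $|h_\theta-1|\le\frac12$.

If $\theta,\tau\in K$ are first separated in generation $l$, then $d(\theta,\tau)^2$ and the Kullback–Leibler divergence are both of order $r_l^2$. Let $\mu$ be the probability measure on $K$ which gives equal mass to the intervals of each generation. Put $n_l=\lceil r_l^{-2}(\log l)^{1/2}\rceil$ for $l\ge2$.

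Given the interval of generation $l-1$, the interval of generation $l$ is uniform over $l$ possibilities. Its mutual information with $n_l$ observations is at most $C(\log l)^{1/2}$. An estimate within $cr_l$ of $P(\theta)$ determines this interval. By Fano's inequality, every sequence of estimators satisfies
$$\int P(\theta)^{n_l}\big\{n_l^{1/2}d(\hat P_{n_l},P(\theta))\ge c(\log l)^{1/4}\big\}\,\mu(d\theta)\to1 .$$
Along a subsequence the integrand tends to one for $\mu$-almost every $\theta$.

*Example 6.2.* The squared distance from the true measure is $1-(1-w)^{1/2}\asymp w$, so $D=2$. Let $m_n(u)$ be the Lebesgue measure of the set of $t\in[0,1-u/n]$ for which $(t,t+u/n)$ contains no observation. The posterior density of $u=nw$ is proportional to $(1-u/n)^{-n}m_n(u)$.

By Fubini's theorem, $Em_n(u)\to e^{-u}$ and $Em_n(u)^2\to e^{-2u}$. So this unnormalized density tends to one in probability for each $u$, and it is bounded on bounded sets of $u$. For any $0<L<L'$ it follows that the posterior mass of $\{nw\le L\}$ is at most $L/L'+o_P(1)$. Let $L'\to\infty$. ∎

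## References

Akahira, M. and Takeuchi, K. (1981). *Asymptotic Efficiency of Statistical Estimators.* Lecture Notes in Statistics **7**. Springer, Berlin.

Baraud, Y. (2024). From robust tests to Bayes-like posterior distributions. *Probab. Theory Related Fields* **188** 159–234.

Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.* **207** 425–517.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. verw. Gebiete* **65** 181–237.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42** 273–325.

Cluckers, R. and Miller, D. J. (2011). Stability under integration of sums of products of real globally subanalytic functions and their logarithms. *Duke Math. J.* **156** 311–348.

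Comte, G., Lion, J.-M. and Rolin, J.-P. (2000). Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.* **44** 884–888.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures.* Cambridge Univ. Press.

van den Dries, L., Macintyre, A. and Marker, D. (1994). The elementary theory of restricted analytic fields with exponentiation. *Ann. of Math.* **140** 183–205.

van den Dries, L., Macintyre, A. and Marker, D. (1997). Logarithmic-exponential power series. *J. London Math. Soc.* **56** 417–434.

Gao, C., Han, F. and Zhang, C.-H. (2020). On estimation of isotonic piecewise constant signals. *Ann. Statist.* **48** 629–654.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28** 500–531.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* **46** 2844–2870.

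Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory.* Springer, New York.

Laskowski, M. C. (1992). Vapnik–Chervonenkis classes of definable sets. *J. London Math. Soc.* **45** 377–384.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1** 38–53.

Lion, J.-M. and Rolin, J.-P. (1997). Théorème de préparation pour les fonctions logarithmico-exponentielles. *Ann. Inst. Fourier* **47** 859–884.

Onshuus, A. and Quiroz, A. J. (2015). Metric entropy estimation using o-minimality theory. arXiv:1511.07098.

Pfaff, T. (1982). Quick consistency of quasi maximum likelihood estimators. *Ann. Statist.* **10** 990–1005.

Rosenlicht, M. (1983). The rank of a Hardy field. *Trans. Amer. Math. Soc.* **280** 659–671.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

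Walker, S. and Hjort, N. L. (2001). On Bayesian consistency. *J. Roy. Statist. Soc. Ser. B* **63** 811–821.

Walsberg, E. (2015). On the topology of metric spaces definable in o-minimal expansions of fields. arXiv:1510.07291.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory.* Cambridge Univ. Press.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* **9** 1051–1094.

Zhang, T. (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* **34** 2180–2210.
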